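# Exact censored $l_1$ approximation in nearly linear time for random data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored $l_1$ estimator is a global minimizer of the nonconvex function $F(x)=\sum_{i=1}^m|y_i-\max(z_i,x^Ta_i)|$, $x\in\mathbb R^n$. Descent methods guarantee only local minimizers, and the exponential time hypothesis excludes exact minimization in worst-case time $C(n)m^{o(n)}$. We show that randomness in the data removes $n$ from the exponent of $m$.

Let $n$ be fixed and let $x$ range over a fixed cube. Suppose that arbitrary data with $\|a_i\|\le1$ have every entry perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. Then an exact global minimizer can be found, with probability tending to one, in expected time $O(m\sigma^{-n}(\log m)^{O(n)})$. No regression model is assumed. For independent observations from the censored median regression model, with bounded regressors and regularity conditions of Powell's type, an algorithm that is correct on every input uses at most $C_0nm+o(m)$ expected operations, where $C_0$ is absolute. Minimization over $\mathbb R^n$ is treated under further assumptions.

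**Key words.** censored $l_1$ approximation, censored LAD estimation, global optimization, smoothed analysis, branch and bound

**AMS subject classifications.** 90C26, 68Q25, 62N02

## 1. Introduction

Given $a_i\in\mathbb R^n$ and $y_i,z_i\in\mathbb R$, put

$$
F(x)=\sum_{i=1}^m f_i(x^Ta_i),\qquad f_i(u)=|y_i-\max(z_i,u)|. \tag{1.1}
$$

This paper concerns the exact calculation of a global minimizer of $F$. Unless stated otherwise, $x$ ranges over a fixed cube $X$, and $F^*$ is the least value of $F$ on $X$. All cubes have edges parallel to the axes.

Powell [13] showed, for $z_i=0$, that a global minimizer over a compact set is a consistent and asymptotically normal estimator in the model

$$
y_i=\max(z_i,\tilde x^Ta_i+\varepsilon_i). \tag{1.2}
$$

Womersley [16] studied (1.1) for arbitrary $z_i$ and gave a finite descent method for finding a local minimizer. He also proved an interpolation theorem, by which a global minimizer can be found by enumeration in $O(m^{n+1})$ operations. The distinction does not disappear in large samples: on his random problems with $n=10$ and $m=800$, 23 of 100 runs ended at a nonglobal local minimizer. He knew of no practical test for global optimality, even when $a_i\ge0$ and $y_i\ge z_i$.

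Later work has improved the heuristics (Fitzenberger and Winker [7]), used mixed integer programming (Bilias, Florios and Skouras [2], Zhu [18]), or replaced the estimator by one with a convex final stage (Buchinsky and Hahn [3]). For fixed $n$ the uncensored problem is solvable in linear time (Zemel [17]). For the censored problem, Froese, Hertrich and Niedermeier [9] showed that time $C(n)m^{o(n)}$ would contradict the exponential time hypothesis (ETH). We know of no earlier bound for exact minimization of (1.1), worst-case or probabilistic, in which the exponent of $m$ is independent of $n$.

We obtain such bounds for two kinds of data.

*Model P (perturbed data).* The vectors $\omega_i=(a_i,y_i,z_i)\in\mathbb R^{n+2}$ are independent and Gaussian with covariance $\sigma^2I$, where $0<\sigma\le1$ is known. Their means are unknown and arbitrary, except that $\|\mathbb Ea_i\|\le1$. This is smoothed analysis in the sense of Spielman and Teng [15].

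*Model R (regression data).* Equation (1.2) holds with $\tilde x\in X$, and the $(a_i,z_i,\varepsilon_i)$ are independent copies of $(a,z,\varepsilon)$. For some $\kappa\ge1$:

- (R1) $\|a\|\le\kappa$.
- (R2) Given $(a,z)$, the error $\varepsilon$ has median zero and a density that is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-1/\kappa,1/\kappa]$.
- (R3) $\mathbb P(|x^Ta-z|\le t)\le\kappa t$ whenever $t>0$ and $\|x-\tilde x\|\le1/\kappa$.
- (R4) $\mathbb E[\mathbf 1(\tilde x^Ta>z)aa^T]$ is positive definite.

These conditions are of the kind used in [13]. They allow $z=0$, an intercept, discrete regressors and heteroscedastic errors.

In Model P an exact minimizer is found with high probability in expected time $O(m\sigma^{-n}(\log m)^{O(n)})$ (Theorem 3). A bound $C(n)(m/\sigma)^{o(n)}$ would give an unexpectedly fast algorithm for finding cliques (Theorem 1). In Model R a minimizer is found, and proved to be global, for the asymptotic cost of a bounded number of evaluations of $F$ (Theorem 4). This supplies the test that Womersley sought.

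Both results come from subdividing $X$, and the difficulty is to bound the number of small cubes on which $F$ is nearly minimal. In Model R we prove quadratic growth about the sample minimizer down to distances $(\log m)^2/m$. In Model P the mean of $F$ may be almost constant. The usual isolation arguments, such as those of Beier and Vöcking [1], give a polynomially small gap between the best two values, and a grid that resolves such a gap has $m^{\Omega(n)}$ points. We prove instead an isolation theorem that holds at every scale (Theorem 2).

Several ingredients are borrowed. The role of second order bounds in branch and bound was analysed by Du and Kearfott [6]. Summing the observations whose contribution is known to be affine follows Portnoy and Koenker [12]. Grill, Valko and Munos [10] count nearly optimal cells for a one-dimensional Brownian path. The change of data used to prove Theorem 2 is suggested by the invariance of an $l_1$ fit under changes of the responses that preserve the signs of the residuals [11].

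Section 2 describes the structure of $F$ and a hard family of examples. Section 3 locates the near minimizers, §4 gives the algorithm, and §5 counts its operations.

We count real arithmetic operations, comparisons, roundings and table look-ups at unit cost. Let $\Lambda$ be the least even integer not below $(\log m)^2$. A probability is *negligible* if it is $O(e^{-c\Lambda})$ for some $c>0$. It remains so when multiplied by a fixed power of $m$. Constants may depend on $n$ and $X$, and in Model R on the distribution. In Model P they do not depend on $\sigma$ or on the means. Throughout the probabilistic proofs $m$ is sufficiently large.

## 2. Piecewise linear structure

With $u_+=\max(u,0)$ one has

$$
f_i(u)=|y_i-z_i|+2\,(u-\max(y_i,z_i))_+-(u-z_i)_+ . \tag{2.1}
$$

Thus $f_i$ is a constant plus one or two terms $w(u-t)_+$, which we call *kinks*. If $y_i>z_i$ there is a concave kink with $t=z_i$, $w=-1$, and a convex kink with $t=y_i$, $w=2$. Otherwise there is a single convex kink with $t=z_i$, $w=1$. The *offset* of a kink at a point $c$ is $\tau=t-c^Ta_i$.

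Let $A\ge\max_i\|a_i\|_1$. For a cube $Q$ with centre $c$ and side $r$, put $b=Ar$. Let $I(Q)$ be the set of observations having a kink whose offset at $c$ satisfies $|\tau|\le b$, and let $N(Q)=|I(Q)|$. Using right derivatives, define

$$
e_i(x)=f_i(x^Ta_i)-f_i(c^Ta_i)-f_i'(c^Ta_i)(x-c)^Ta_i .
$$

On $Q$ one has $|(x-c)^Ta_i|\le b/2$, and the slopes of $f_i$ lie in $[-1,1]$. Hence

$$
|e_i|\le b\ \text{ on }Q,\qquad e_i=0\ \text{ on }Q\ \text{ unless } i\in I(Q). \tag{2.2}
$$

Since kinks of both signs are available, $F$ can contain narrow spikes. The following result adapts a construction of Froese, Grillo, Hertrich and Stargalla [8]. It confirms Womersley's doubts in the worst case, and it limits what is possible in Model P.

**THEOREM 1.** *Let $n$ be part of the input and let $X=[0,1]^n$.*

(a) *Deciding whether a given point minimizes $F$, over $X$ or over $\mathbb R^n$, is coNP-hard even when $a_i\ge0$ and $y_i\ge z_i$ for all $i$. Under ETH it cannot be done in time $C(n)\ell^{o(n)}$, where $\ell$ is the input length.*

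(b) *Suppose that an algorithm minimizes $F$ in Model P with probability at least $2/3$ in expected time $C(n)(m/\sigma)^{o(n)}$. Then a randomized algorithm in the same model of computation detects a clique of size $n$ in a graph with $q$ vertices in time $C'(n)q^{o(n)}$.*

*Proof.* Let $n\ge2$. Add to the graph a separate clique on $n$ new vertices, and number the vertices $1,\dots,p$, where $p=q+n$. Put $s_v=(2p+1)v^2+v$ and $M=4p^3$. The integer $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Let

$$
T_w(t)=(w-|t|)_+=(t+w)_+-2t_++(t-w)_+ .
$$

Set $w_v=1/8$ for one new vertex and $w_v=1/4$ for all other vertices. Define

$$
H(\xi)=\sum_{j=1}^n\sum_vT_{w_v}(\xi_j-s_v)+\sum_{j<l}\ \sum_{\text{edges }uv}T_{1/4}(\xi_j+\xi_l-s_u-s_v).
$$

There are $J=n(n+1)/2$ inner sums, each at most $1/4$. If all are positive, each $\xi_j$ is within $1/4$ of some $s_{v_j}$. Each integer $s_{v_j}+s_{v_l}$ is then within $3/4$ of the sum belonging to an edge, and so equals it. Therefore $v_1,\dots,v_n$ form a clique.

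It follows that $\max H=J/4$ if the original graph has a clique of size $n$. Otherwise $\max H=J/4-1/8$, attained at the labels $s_v$ of the new vertices.

The function $-H(Mx)/(2M)$ is a sum of $m=O(n^2p^2)$ terms $\pm(x^Ta-t)_+$ with $a\ge0$, $\|a\|_1\le1$ and $t<1$. Represent a positive term by $y=z=t$, and a negative term by $z=t$, $y=2$. By (2.1), $F$ equals this function plus a constant, plus nonnegative terms that vanish on $X$. So the point given by the new vertices minimizes $F$ exactly when the original graph has no clique of size $n$. This proves (a), since ETH excludes time $C(n)q^{o(n)}$ for the clique problem [5].

For (b), the two possible minimum values differ by $1/(16M)$. Perturb the data with $\sigma=1/(1000Mm(n+2))$. On $X$ this changes $F$ by at most the sum of the absolute perturbations, which is at most $1/(100M)$ with probability at least $0.9$. In that case the unperturbed value at a perturbed minimizer decides the question. Stop the algorithm after ten times its expected time bound, and repeat a bounded number of times. $\square$

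## 3. Location of near minimizers

In Model R the function $F$ behaves near $\tilde x$ like a strongly convex function, at every scale above $\Lambda/m$.

**LEMMA 1.** *In Model R there are a ball $D$ with centre $\tilde x$ and radius $\rho\le1$, and constants $\gamma,C>0$, such that the following hold outside a negligible event.*

(a) *Every minimizer $\hat x$ of $F$ over $X$ is within $\rho/2$ of $\tilde x$, and*

$$
F(x)-F^*\ge\gamma m\|x-\hat x\|^2\qquad\text{for } x\in X,\ \|x-\hat x\|\ge\Lambda/m. \tag{3.1}
$$

(b) *For every $c\in D$ and $t\ge0$, at most $Cmt+\Lambda/2$ observations have a kink whose offset at $c$ lies in $[-t,t]$.*

*Proof.* Let $\Phi(x)=\mathbb E[f_1(x^Ta_1)-f_1(\tilde x^Ta_1)]$. Given $(a,z)$, the mean slope of $f_1$ at $u$ is

$$
\varphi(u)=\mathbf 1(u>z)\,\bigl(2\,\mathbb P(\varepsilon<u-\tilde x^Ta\mid a,z)-1\bigr).
$$

This vanishes or has the sign of $u-\tilde x^Ta$. Hence $\Phi$ is nondecreasing along rays from $\tilde x$.

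Take $\rho\le\kappa^{-2}$, $x,x'\in D$ and $d=x-x'$, and consider $(\varphi(x^Ta)-\varphi(x'^Ta))\,d^Ta$. It is at least $(2/\kappa)(d^Ta)^2$ if both fitted values exceed $z$, and zero if neither does. The remaining case has probability at most $\kappa^2\|d\|$ by (R3), and there the quantity is at least $-2\kappa^3\rho\|d\|$. Thus

$$
d^T(\nabla\Phi(x)-\nabla\Phi(x'))\ge\frac2\kappa\,\mathbb E\bigl[(d^Ta)^2\,\mathbf 1(\tilde x^Ta-z>\kappa\rho)\bigr]-2\kappa^5\rho\|d\|^2 .
$$

By (R4), $\Phi$ is strongly convex on $D$ when $\rho$ is small. It is then bounded below by a positive constant on $\|x-\tilde x\|\ge\rho/2$. Hoeffding's inequality on a finite net, with the Lipschitz constant $\kappa m$ of $F$, gives

$$
F(x)-F(\tilde x)\ge c_1m\qquad\text{for } x\in X,\ \|x-\tilde x\|\ge\rho/2, \tag{3.2}
$$

except with exponentially small probability. This locates $\hat x$ and proves (3.1) for $x\notin D$.

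For $c\in D$, an observation has a kink with offset in $[-t,t]$ with probability at most $3\kappa t$. Apply Chernoff's inequality with $c$ in a $1/m$-net of $D$ and with $t\le2$ a multiple of $1/m$. Passing to a general $c$ and $t\le1$ enlarges $t$ by $O(1/m)$. The case $t>1$ is trivial, so (b) follows.

Finally let $x,x'\in D$ be at distance $r\ge\Lambda/(2m)$, and consider

$$
F(x)+F(x')-2F\bigl((x+x')/2\bigr).
$$

Its $m$ independent terms are bounded by $\kappa r$ and are nonzero with probability $O(r)$. Each has mean at least $3\gamma r^2$, for a suitable $\gamma>0$. By Bernstein's inequality the sum is at least $2\gamma mr^2$, except with probability $e^{-c_2mr}$, which is negligible.

Take a union over pairs in an $m^{-3}$-net. Rounding to this net changes the sum by $O(m^{-2})$, so it is at least $\gamma m\|x-x'\|^2$ for all pairs at distance at least $\Lambda/m$. Set $x'=\hat x$. The midpoint lies in $X$ and has value at least $F^*$, which gives (3.1). $\square$

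We turn to Model P and take $A=\Lambda$, so that $b=\Lambda r$. Let $k(Q)$ be the expected number of kinks whose offset at the centre of $Q$ lies in $[-b,b]$. By (2.2), the nonlinear part of $F$ on $Q$ fluctuates on a scale of at most $b\sqrt{k(Q)}$. The next theorem shows that few cubes come this close to the optimum, whatever the means may be.

**THEOREM 2.** *In Model P let $\sigma\ge1/m$. Divide $X$ into congruent cubes of side $r$, where $m^{-3}/2\le r\le\sigma/(3\Lambda^6)$. The expected number of these cubes satisfying*

$$
k(Q)\ge\Lambda/4\qquad\text{and}\qquad \min_QF\le F^*+\Lambda^2b\sqrt{k(Q)} \tag{3.3}
$$

*is $O((\Lambda^6/\sigma)^n)$, uniformly in $r$.*

*Proof.* Fix a cube $Q$ with centre $c$ and $k=k(Q)\ge\Lambda/4$. Put

$$
\delta=\sigma/\Lambda,\qquad\theta=\delta/32,\qquad R=\Lambda^4b,\qquad K=\Lambda^4k .
$$

Note that $3R\le\delta$. Let $\mathcal B_Q$ be the event that every minimizer of $F$ lies within $3R/\theta$ of $c$. We shall alter the data slightly so that (3.3) forces $\mathcal B_Q$, and deduce

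$$
\mathbb P(Q\text{ satisfies }(3.3))\le e\,\mathbb P(\mathcal B_Q)+\text{a negligible term}. \tag{3.4}
$$

(a) *The supply of kinks.* Call $\omega_i$ *typical* if it is within $\sigma\sqrt\Lambda$ of its mean. Then $\|a_i\|_1\le\Lambda$. The probability of being atypical is negligible, so atypical observations have at most one kink in total expectation. The density $p_i$ of $\omega_i$ satisfies

$$
p_i(\omega+v)\ge\tfrac12p_i(\omega)\qquad\text{if }\omega\text{ is typical and }\|v\|\le\sigma/(2\sqrt\Lambda). \tag{3.5}
$$

Represent each kink by $(a_i,\tau)$, where $\tau$ is its offset at $c$. For $E\subset\mathbb R^{n+1}$ let $\nu(E)$ be the expected number of kinks in $E$. Adding $(v,\,c^Tv+s,\,c^Tv+s)$ to $\omega_i$ adds $(v,s)$ to each of its kinks and preserves their weights. Hence (3.5) gives

$$
\nu(E+(v,s))\ge\tfrac12(\nu(E)-1)\qquad\text{if }\|v\|+|s|\le\delta . \tag{3.6}
$$

This also holds when only convex, or only concave, kinks are counted.

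Applied to the reverse translation, (3.6) bounds the measure of each admissible translate of $\{|\tau|\le b\}$ by $2k+1$. Covering by $3R/b$ such translates gives

$$
\nu(|\tau|\le3R)\le7K. \tag{3.7}
$$

Let $h$ be a unit vector and let $E_0=\{|h^Ta|<2\theta,\ |\tau|\le b\}$. Its translates by $(4\theta jh,0)$, $j=1,\dots,8$, are disjoint subsets of $\{|\tau|\le b\}$. By (3.6), $\nu(E_0)\le k/4+1\le k/2$.

Consequently there is a sign $s_0$ such that either the convex or the concave kinks give measure at least $k/8$ to $\{s_0h^Ta\ge2\theta,\ |\tau|\le b\}$. Any interval of length $R$ in $[-3R,3R]$ is tiled by $R/(2b)$ translates of $[-b,b]$. So the expected number of kinks of that kind with $s_0h^Ta\ge2\theta$ and offset in the interval is at least

$$
\frac R{2b}\cdot\frac{k/8-1}{2}\ge\frac K{40}. \tag{3.8}
$$

Call an observation *movable* if it is typical, exactly one of $y_i-c^Ta_i$ and $z_i-c^Ta_i$ lies in $[-3R,3R]$, and this number $\tau_i$ is the offset of either

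- a convex kink, with $2R<|\tau_i|<3R$, or
- a concave kink, with $R<|\tau_i|<2R$.

Write $s_i=\operatorname{sign}\tau_i$. Given $(a_i,z_i)$, the probability that $|y_i-c^Ta_i|\le3R$ is at most $3R/\sigma\le1/\Lambda$. By (3.7), the expected number of observations with both numbers in $[-3R,3R]$ is at most $7K/\Lambda$. Therefore (3.8) shows that, for every unit vector $h$,

$$
\mathbb E\,\#\{i\text{ movable}:\ s_ih^Ta_i\ge2\theta\}\ge K/50. \tag{3.9}
$$

(b) *Moving the kinks.* Select each movable observation independently with probability $\eta=1/(\Lambda\sqrt K)$. In a selected observation change the relevant one of $y_i,z_i$ by $R$. Do this so that $|\tau_i|$ decreases if the kink is convex and increases if it is concave. The order of $y_i$ and $z_i$ is unchanged, and so are the weights. Let $\bar F$ be the resulting function.

Put $u=(x-c)^Ta_i$. A kink with weight $w$ and offset $\tau_i$ contributes

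$$
w\,(s_iu-|\tau_i|)_++w\,u\,\mathbf 1(s_i=-1)
$$

to $F(x)-F(c)$. The move never decreases this contribution. It leaves it unchanged if $s_iu\le R$, and increases it by at least $R$ if $s_iu\ge3R$. Hence

$$
\bar F(x)-\bar F(c)\ge F(x)-F(c)+R\,\#\{i\text{ selected}:\ s_i(x-c)^Ta_i\ge3R\} \tag{3.10}
$$

for all $x$, while $\bar F(x)-\bar F(c)=F(x)-F(c)$ on $Q$.

For fixed $h$, the number of selected $i$ with $s_ih^Ta_i\ge2\theta$ is a sum of independent indicators. By (3.9) its mean is at least $\eta K/50=\Lambda\sqrt k/50$. Apply Chernoff's inequality on a $(\theta/\Lambda)$-net of the unit sphere, which has $m^{O(1)}$ points. Outside a negligible event, every unit vector $h$ then has at least $\Lambda\sqrt k/100$ selected $i$ with $s_ih^Ta_i\ge\theta$.

In that case the last term of (3.10) is at least $\Lambda^5b\sqrt k/100>\Lambda^2b\sqrt k$ whenever $\|x-c\|\ge3R/\theta$. If the original data satisfy (3.3), every such $x\in X$ has $\bar F(x)>\min_Q\bar F$. So the altered data lie in $\mathcal B_Q$.

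(c) *The change of distribution.* Let $\bar{\mathbb P}$ be the law of the altered data, which are still independent. The move is a one-to-one piecewise translation. By (3.5), the likelihood ratio $\lambda_i$ of the $i$th observation lies in $[1-\eta,1+2\eta]$. It equals one outside the set $U$ of observations having a kink with $|\tau|\le3R$.

Since $\mathbb E\lambda_i=1$ and $\Lambda\eta\le1$, Taylor's theorem gives

$$
\mathbb E\lambda_i^{\Lambda+1}\le1+O(\Lambda^2\eta^2)\,\mathbb P(\omega_i\in U).
$$

Let $\lambda=\prod_i\lambda_i$. By (3.7) and the identity $\Lambda^2\eta^2K=1$, we have $\mathbb E\lambda^{\Lambda+1}=O(1)$. Splitting according as $\lambda\le e$ or $\lambda>e$,

$$
\bar{\mathbb P}(\mathcal B_Q)=\mathbb E[\lambda\mathbf 1_{\mathcal B_Q}]\le e\,\mathbb P(\mathcal B_Q)+e^{-\Lambda}\,\mathbb E\lambda^{\Lambda+1}.
$$

Together with (b), this proves (3.4).

(d) *Summation.* For any data, the cubes for which $\mathcal B_Q$ holds have their centres within $3R/\theta=96\Lambda^6r/\sigma$ of one minimizer. There are $O((\Lambda^6/\sigma)^n)$ such cubes. Summing (3.4) over the $m^{O(1)}$ cubes completes the proof. $\square$

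## 4. A subdivision algorithm

The algorithm keeps a collection of cubes in $X$ whose union contains a minimizer. With each cube $Q$ it stores $I(Q)$ and the sum of the other terms of $F$, which is affine on $Q$.

Call $Q$ *terminal* if $N(Q)\le\Lambda$ or its side is at most $m^{-3}$. The minimum of $F$ over $Q$ is attained at a point determined by $n$ hyperplanes, each a facet of $Q$ or a hyperplane $x^Ta_i=t$ of a kink with $i\in I(Q)$. It can therefore be found by enumeration in $O((N(Q)+1)^{n+1})$ operations.

*Step 1. Bound.* For each new cube $Q$ calculate a number $L(Q)$. If $Q$ is terminal, take $L(Q)=\min_QF$. Otherwise use one of the rules (4.2) and (4.3) below.

*Step 2. Select.* Choose a cube with least $L(Q)$. If it is terminal, return its minimizer and STOP.

*Step 3. Divide.* Replace the chosen cube by its $2^n$ subcubes of half the side, and go to Step 1.

A subcube $Q'$ of $Q$ has $I(Q')\subseteq I(Q)$, because offsets at the two centres differ by at most $b/4$. Thus Step 3 costs $O(N(Q))$ operations. A priority queue handles Step 2 in $O(\log m)$ operations per cube. On every input the algorithm stops within $m^{O(1)}$ operations.

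**LEMMA 2.** *Suppose that each nonterminal cube satisfies*

$$
\min_QF-E(Q)\le L(Q)\le\min_QF. \tag{4.1}
$$

*Then the algorithm returns a minimizer of $F$ over $X$, and every cube that it divides has $\min_QF\le F^*+E(Q)$.*

*Proof.* Some cube of the collection contains a minimizer, so the selected cube has $L(Q)\le F^*$. Both claims follow. $\square$

The *linear rule* takes $g=\sum_if_i'(c^Ta_i)a_i$ and

$$
L(Q)=F(c)-\tfrac12r\|g\|_1-bN(Q). \tag{4.2}
$$

By (2.2) it satisfies (4.1) for all data, with $E(Q)=2bN(Q)$. It costs $O(N(Q))$ operations.

Theorem 2 calls for an error of order $b\sqrt{N(Q)}$, which requires allowing for the curvature of the mean of $F$. Let $d=\lceil\log_2m\rceil$. Let $P_Q$ be the polynomial of degree at most $d$ in each variable that interpolates $F$ on the $(d+1)^n$ product Chebyshev points of $Q$. The *polynomial rule* finds a number $v$ within $b/2$ of $\min_QP_Q$ and takes

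$$
L(Q)=v-\Lambda b\sqrt{N(Q)}. \tag{4.3}
$$

The interpolation operator has norm $O((\log d)^n)=o(\sqrt\Lambda)$ in the maximum norm. Since $|F-F(c)|\le mb$ on $Q$, the number $v$ can be found by $O(\log m)$ bisection steps. Each step asks whether $P_Q$ falls below a given level on $Q$. By Renegar [14], solvability of $s$ polynomial inequalities of degree at most $p$ in $n$ real variables can be decided in $(sp)^{O(n)}$ operations. So the rule costs $O(m(\log m)^{O(n)})$ operations.

**LEMMA 3.** *In Model P let $\sigma\ge1/m$, and let $Q\subseteq X$ be a fixed cube of side at most $\sigma/(3\Lambda^6)$. Outside a negligible event, $N(Q)>\Lambda$ implies that $N(Q)\le4k(Q)$ and that (4.3) satisfies (4.1) with $E(Q)=2\Lambda b\sqrt{N(Q)}$.*

*Proof.* The count $N=N(Q)$ is a sum of independent indicators, with mean between $k/2$ and $k=k(Q)$. Outside a negligible event,

$$
k/4-\Lambda/2\le N\le2k+\Lambda/2 .
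$$

Then $N>\Lambda$ implies $N/4\le k\le6N$. We may therefore assume $k\ge\Lambda/4$.

Put $\bar e_i=e_i\,\mathbf 1(\|a_i\|_1\le\Lambda)$. Outside a negligible event, $F-\sum_i\bar e_i$ is affine. For $x\in Q$ the variables $\bar e_i(x)$ are independent and bounded by $b$, and their variances sum to at most $b^2k$. Apply Bernstein's inequality on a grid in $Q$ of mesh $r/m$. Rounding to this grid changes $\sum_i\bar e_i$ and its mean by $O(b)$. Hence, outside a negligible event,

$$
\max_Q\Bigl|\sum_i(\bar e_i-\mathbb E\bar e_i)\Bigr|=O\bigl(b\sqrt{\Lambda k}\bigr). \tag{4.4}
$$

Next let $\phi_i(u)=\mathbb Ef_i(u)$. Adding the same number to $u$, $y_i$ and $z_i$ does not change $f_i(u)$. Integrating first over the component of $(y_i,z_i)$ along $(1,1)$ shows that $\phi_i$ is the convolution of a $1$-Lipschitz function with a Gaussian density of variance $\sigma^2/2$. The $d$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{d!}$, so

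$$
|\phi_i^{(d+1)}|\le(\sqrt2/\sigma)^d\sqrt{d!}\,.
$$

As $b\le\sigma/4$, the Taylor polynomial of degree $d$ about any point approximates $\phi_i$ to within $b2^{-d}\le b/m$ at distances up to $b$.

The vector $a_i$ is independent of $(y_i,z_i)$. Thus $\mathbb E\bar e_i(x)$ is an affine function plus $\mathbb E[\phi_i(x^Ta_i)\mathbf 1(\|a_i\|_1\le\Lambda)]$. Expanding about $c^Ta_i$ shows that $\sum_i\mathbb E\bar e_i$ is within $b$ of a polynomial of degree $d$ on $Q$.

By (4.4), $F$ is within $O(b\sqrt{\Lambda k})$ of such a polynomial. Interpolation reproduces that polynomial, so

$$
\max_Q|F-P_Q|=o\bigl(\Lambda b\sqrt k\bigr)\le\tfrac12\Lambda b\sqrt N .
$$

Hence $|v-\min_QF|\le\Lambda b\sqrt N$, which gives (4.1). $\square$

## 5. Operation counts

**THEOREM 3.** *Fix $n$ and the cube $X$. In Model P a deterministic algorithm returns an exact minimizer of $F$ over $X$, except with probability $O(e^{-c(\log m)^2})$. Its expected number of operations is*

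$$
O\bigl(m\,\sigma^{-n}(\log m)^{C_1n}\bigr).
$$

*Here $C_1$ is absolute, and the other constants depend only on $n$ and $X$.*

*Proof.* If $\sigma<1/m$, enumeration costs $O(m^{n+1})=O(m\sigma^{-n})$. Use enumeration also in the negligible event that some $\|a_i\|_1$ exceeds $\Lambda$.

Otherwise subdivide $X$ by repeated halving until the side is at most $\sigma/(3\Lambda^6)$. Start the algorithm from these $O((\Lambda^6/\sigma)^n)$ cubes, using the polynomial rule. The cubes that can arise form a deterministic family of size $m^{O(1)}$. Outside a negligible event, Lemma 3 holds for all of them, and the answer is correct by Lemma 2.

In that case every divided cube has $k(Q)\ge\Lambda/4$ and

$$
\min_QF\le F^*+4\Lambda b\sqrt{k(Q)},
$$

so it satisfies (3.3). There are $O(\log m)$ possible sides. By Theorem 2 the expected number of cubes created is $O((\Lambda^6/\sigma)^n\log m)$.

A cube of side at most $m^{-3}$ has $k(Q)=O(mb/\sigma)=o(1)$. By Lemma 3, every terminal cube therefore has $N(Q)\le\Lambda$. So each cube costs $O(m(\log m)^{O(n)})$ operations. The negligible event contributes $o(1)$ to the expectation, since the cost is always $m^{O(1)}$. $\square$

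In Model R the linear rule suffices, so the answer is always correct. A preliminary reduction confines the exponential dependence on $n$ to a sublinear term.

**THEOREM 4.** *Fix $n$ and the cube $X$. There is a deterministic algorithm that returns an exact minimizer of $F$ over $X$ for every input. In Model R its expected number of operations is at most*

$$
C_0\,nm+O(m/\log m),
$$

*where $C_0$ is absolute. The algorithm needs no knowledge of the distribution. The same bound applies to deciding whether a given point of $X$ is a global minimizer.*

*Proof.* Change variables so that $X=[0,1]^n$. This preserves Model R, with a different $\kappa$. Put $A=\max_i\|a_i\|_1$, which we may assume is positive.

In (2.1), replace $z_i$ and $\max(y_i,z_i)$ by the nearest points of $[-A,A]$. On $X$ this changes $F$ by a constant. Round these two numbers, and the entries of $a_i$, to the nearest multiples of $A/\Lambda$. The resulting function $\tilde F$ differs from $F$ on $X$ by a constant and an error of at most $3(n+1)Am/(2\Lambda)$. It has $O(\Lambda^{n+2})$ distinct terms, whose multiplicities can be tabulated in one pass through the data.

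Divide $X$ into $\Lambda^n$ cubes and evaluate $\tilde F$ at their centres. Within each cube $F$ differs from its central value by at most $Am/(2\Lambda)$. So a cube contains no minimizer if its central value of $\tilde F$ exceeds the least one by more than $(3n+4)Am/\Lambda$. Discard these cubes, and let $Q_0\subseteq X$ be a smallest cube containing the rest.

One further pass through the original data gives $I(Q_0)$ and the affine sum of the other terms. Now run the algorithm from $Q_0$ with the linear rule. By Lemma 2 the answer is correct for every input. The passes cost at most $C_0nm$ operations, and the work on $\tilde F$ costs a power of $\log m$.

Suppose that the conclusions of Lemma 1 hold, and fix a minimizer $\hat x$. Each retained centre has value at most $F^*+O(m/\Lambda)$. By (3.1), $Q_0$ has side $r_0=O(\Lambda^{-1/2})$, and it is contained in $D$.

Let $Q$ be a divided cube of side $r$. Since $N(Q)>\Lambda$, Lemma 1(b) gives $\Lambda/m=O(r)$ and $N(Q)=O(mr)$. Thus $E(Q)=O(mr^2)$. By Lemma 2 and (3.1), $Q$ lies within $O(r)$ of $\hat x$.

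Hence only $O(1)$ cubes of each side $r$ are divided, each at cost $O(mr)$. These costs sum to $O(mr_0)=O(m/\log m)$. There are $O(\log m)$ terminal cubes. Each has $N(Q)\le\Lambda$ by Lemma 1(b), and costs a power of $\log m$. The negligible event again contributes $o(1)$.

Finally, a given point is tested by comparing its value with $F^*$. $\square$

Womersley poses the problem on the whole of $\mathbb R^n$. With slightly stronger assumptions the cube can be dispensed with.

**COROLLARY.** *Fix $n$, and consider minimization of $F$ over $\mathbb R^n$.*

(a) *In Model P let $\sigma$ be fixed and let $|\mathbb Ey_i|,|\mathbb Ez_i|\le1$. An exact minimizer can be found, outside a negligible event, in expected time $O(m(\log m)^{C_1n})$. The constants may now depend on $\sigma$.*

(b) *In Model R, with $\tilde x$ unrestricted, suppose that $\varepsilon$ has moments of all orders. An algorithm that is correct on every input finds an exact minimizer in expected time $O(m)$.*

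*Proof.* (a) Let $p$ be the probability that a standard normal variable exceeds $3/\sigma$. For every unit vector $h$ one has $\mathbb P(h^Ta_i\ge2)\ge p$. Apply Chernoff's inequality on a $1/\Lambda$-net of the sphere. Outside a negligible event, every $h$ has at least $pm/2$ indices with $h^Ta_i\ge1$, and also $\sum_i(|y_i|+|z_i|)\le5m$.

Since $f_i(u)\ge u_+-|y_i|-|z_i|$, it follows that $F(x)\ge pm\|x\|/2-5m$, whereas $F(0)\le5m$. All minimizers then have norm at most $20/p$. Apply Theorem 3 to a cube containing this ball.

(b) We use the following theorem of Chazelle and Matoušek [4]. Given $m$ points in a space of fixed dimension and $\beta>0$, one can deterministically find a subset of size $\beta^{-O(1)}$, in time $m\beta^{-O(1)}$, that reproduces to within $\beta$ the proportion of points in every Boolean combination of four halfspaces. Each set $\{(a,y,z):|y-\max(z,x^Ta)|>t\}$ is such a combination.

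For $T=2,4,8,\dots$ in turn, take $\beta=T^{-2}$. Let $G(x)$ be the average of $\min(f_i(x^Ta_i),T)$ over the subset. Integration over $0\le t\le T$ shows that $G$ is everywhere within $1/T$ of the same average over all the data. In particular $F/m\ge G-1/T$.

By enumeration find a minimizer $x_G$ of $G$, and test whether

$$
\inf_{x\notin[-T,T]^n}G(x)-1/T>F(x_G)/m. \tag{5.1}
$$

If so, every minimizer of $F$ lies in $[-T,T]^n$, and we run the algorithm of Theorem 4 on $[-2T,2T]^n$. If (5.1) fails for all $T\le\Lambda$, use the enumeration of [16, Theorem 1]. The answer is always correct, and the cost is always $m^{O(1)}$.

It remains to show that the test succeeds at a bounded $T$. Let $u'$ be the point nearest to $u$ in $[\tilde x^Ta_1-T/2,\ \tilde x^Ta_1+T/2]$. The function $f_1$ is $1$-Lipschitz, vanishes at $\tilde x^Ta_1+\varepsilon_1$, and is monotone on each side of that point. Therefore

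$$
\min(f_1(u),T)\ge f_1(u')-2(|\varepsilon_1|-T/2)_+ .
$$

Put $u=x^Ta_1$ and $\mu=\mathbb Ef_1(\tilde x^Ta_1)$. As in Lemma 1, $\mathbb Ef_1(u')$ is nondecreasing along rays from $\tilde x$. For large $T$ it equals $\mu+\Phi(x)$ on $D$. Hence

$$
\mathbb E\min(f_1(x^Ta_1),T)\ge\mu+c_3\min(\|x-\tilde x\|,\rho)^2-\zeta_T, \tag{5.2}
$$

where $c_3>0$ and $\zeta_T\to0$ as $T\to\infty$. At $\tilde x$ the left side is at most $\mu$.

For fixed $T$, the Vapnik–Chervonenkis inequality puts $G$ uniformly within $2/T$ of the left side of (5.2). The moment assumption gives $F(\tilde x)/m\le\mu+1/T$. Both statements fail with probability smaller than any fixed power of $1/m$.

When they hold, (5.2) bounds $\|x_G-\tilde x\|$ by a quantity that tends to zero as $T\to\infty$. Since $F$ is $\kappa m$-Lipschitz, (5.1) holds at a sufficiently large constant $T_0$. The same estimates place every minimizer of $F$ in $D$. So the test first succeeds at some $T\le T_0$, and $[-2T,2T]^n$ contains $\tilde x$. Theorem 4, applied to each of these finitely many cubes, gives the result. $\square$

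The results are asymptotic in $m$, their unspecified constants grow at least exponentially with $n$, and the algorithms have not been implemented. Theorem 3 requires all of $a_i$, $y_i$ and $z_i$ to be perturbed, so the case $z_i=0$ is covered only by Theorem 4. Also, the bounds (4.3) are valid only with high probability, so Theorem 3 does not certify its answer. It remains open whether an algorithm that is correct on every input can run in nearly linear expected time in Model P.
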